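# Online class constrained bin covering has competitive ratio ln k + O(1)

Claude

*Autonomous unpublished manuscript*

## Abstract

In online class constrained bin covering, colored items of unit size arrive one at a time, and a bin counts once it holds at least $B$ items and at least $k$ colors. Epstein, Imreh and Levin gave an $O(k)$-competitive algorithm and, for $B\to\infty$, a lower bound of $1+H_{k-1}$. We close this gap up to an additive constant. For all $B\ge k\ge2$ we give a deterministic algorithm with asymptotic competitive ratio at most $\ln k+9$. For items of arbitrary sizes the ratio is at most $\ln k+11$. The running time is not polynomial in $k$. We also show that the harmonic bound is not tight. For all sufficiently large $k$ and every $B\ge k$, even randomized algorithms have ratio at least $H_{k-1}+\frac{B-k+1}{B}+\frac1{50}$.

## 1 Introduction

Suppose that a food bank receives cans one by one and must put each can into a parcel at once. A parcel can be handed out only if it holds $B$ cans, with at least $k$ different products among them. Completing parcels early is risky. If later donations consist of only a few products, the earlier variety should have been spread over more parcels. Spreading is risky too, since donations may stop. We determine the price of this uncertainty up to an additive constant.

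Formally, an instance of *class constrained bin covering* (CCBC) has integer parameters $B\ge k\ge 2$ and a sequence of colored items. We scale every item to size $1/B$. A bin is *covered* if its items have total size at least $1$ and at least $k$ distinct colors. The profit is the number of covered bins. An online algorithm packs each item irrevocably before seeing the next. In the version with *arbitrary sizes*, item $i$ has a size $s_i\in[0,1]$. Larger sizes can be rounded down to $1$.

We write $\mathcal A$ for the profit of algorithm $\mathcal A$ and OPT for the optimal offline profit. The (asymptotic) competitive ratio is the infimum of the numbers $R$ for which $\mathrm{OPT}-R\cdot\mathcal A$ is bounded above over all inputs. For a randomized algorithm we use the expected profit on an input fixed in advance. With $H_j=1+\frac12+\dots+\frac1j$, put
$$h(B,k)=H_{k-1}+\frac{B-k+1}{B}.$$
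Note that $h(B,k)\ge\ln k$, and that $h(B,k)\to1+H_{k-1}$ as $B\to\infty$.

**Related work.** Epstein, Imreh and Levin [6] introduced CCBC and solved its offline version. Their main result is a deterministic $O(k)$-competitive algorithm. They also proved a lower bound that tends to $1+H_{k-1}$ as $B$ grows. They asked to close this gap and to treat arbitrary sizes.

Fischer and Röglin [8] and Fischer [7] studied the problem on random inputs. As we recall it, that work also sharpens the deterministic lower bound for fixed $B$ to $h(B,k)$. We could not consult the full texts, so we claim no priority for that bound, or for the order of magnitude $O(\log k)$ alone.

For $B=k$, CCBC asks for disjoint bases in a uniform matroid with parallel elements. The algorithm of Chandrasekaran, Chekuri and Zhu [3] for polymatroid bases therefore gives a randomized ratio of $O(\log^2k)$ in this case. Their work generalizes that of Emek, Goldbraikh and Kantor [5] on disjoint set covers, for which Bienkowski, Byrka and Jeż [2] gave a deterministic algorithm.

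Several of our ingredients are borrowed.

- The division into color items and size items is from [6], as is the idea of ending a hard input with a few abundant colors.
- Size items are packed by the greedy rule of Assmann et al. [1].
- Hedging over logarithmically many scales, and counting the items whose scale is too low, appear in [3].
- Lemma 1 rests on the unbiasedness of priority sampling, due to Duffield, Lund and Thorup [4].
- The rounding uses the method of pessimistic estimators [9].

**Paper outline.** Section 2 contains two facts about independent random colors. In Section 3.1 we prove the lower bound $h(B,k)+\frac1{50}$ for large $k$. Section 3.2 contains the main result, a deterministic algorithm with ratio at most $\ln k+9$ for equal sizes and $\ln k+11$ for arbitrary sizes. Thus the optimal ratio is $\ln k+O(1)$, uniformly in $B$, with or without randomization. Section 4 lists what remains open.

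## 2 Bins with independent colors

For a finite vector $p$ with entries in $[0,1]$, let $P(p)$ be the probability that at least $k$ colors appear when each color $c$ appears independently with probability $p_c$. The function $P$ is nondecreasing in every coordinate.

If $N$ is a sum of independent Bernoulli variables with mean at least $\mu$, and $b>1$, then Markov's inequality for $b^{-N}$ gives
$$\Pr[N\le j-1]\le b^{j-1}e^{-(1-1/b)\mu}.\tag{1}$$

Our algorithm will place color $c$ at position $y$ with probability about $w_c/y$. Some bins at positions below $1$ then miss their target, while some above $1$ reach it. The first lemma shows that the gain exceeds the loss, even if a little weight is missing. This is why no multiplicative constant is lost.

**Lemma 1** *Let $\ell\ge1$ be an integer, and let finitely many weights $w_c\in(0,\frac12]$ have sum $\ell-\frac18$. Let $G(y)$ be the probability that at least $\ell$ colors appear when color $c$ appears independently with probability $\min\{1,w_c/y\}$. Then*
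$$\int_0^2G(y)\,dy\ \ge\ 1+\frac{0.03}{\max\{1,\ell-1\}}.$$

**Proof** If $\ell=1$, then $G(y)\ge1-e^{-7/(8y)}\ge\frac{7}{7+8y}$, and the integral is at least $\frac78\ln\frac{23}7>1.04$.

Let $\ell\ge2$. Give color $c$ the priority $\pi_c=w_c/U_c$, where the $U_c$ are independent and uniform on $(0,1)$. Almost surely there are no ties. Let $N_y$ be the number of priorities above $y$, and let $T$ be the minimum of $2$ and the $\ell$-th largest priority. Then $G(y)=\Pr[N_y\ge\ell]$, so the integral equals $\mathbb E T$.

Let $T_c$ be the minimum of $2$ and the $(\ell-1)$-th largest priority among the colors other than $c$. The events $\pi_c>T$ and $\pi_c>T_c$ coincide, and on them $T=T_c$. Conditioning on the other priorities, as in [4], gives
$$\mathbb E\big[\mathbf 1_{\pi_c>T}\max\{w_c,T\}\big]=\mathbb E\big[\min\{1,w_c/T_c\}\max\{w_c,T_c\}\big]=w_c .$$
We sum over $c$. Observe that $w_c>T$ implies $\pi_c>T$, and that $TN_T=(\ell-1)T+2(N_2-\ell+1)^+$. Hence
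$$\ell-\tfrac18=(\ell-1)\,\mathbb ET+2\,\mathbb E(N_2-\ell+1)^++\sum_c\mathbb E(w_c-T)^+.\tag{2}$$

Consider the second term on the right. Replacing a Bernoulli summand by a Poisson variable of equal mean cannot decrease the expectation of a convex function $f$ of the sum. Indeed, $f(a+i)\ge f(a)+i(f(a+1)-f(a))$ for integers $i\ge0$, with equality for $i=0,1$. So $\mathbb E(N_2-\ell+1)^+\le\mathbb E(Y-\ell+1)^+$, where $Y$ is Poisson with mean $\ell/2$.

For $\ell=2,3,4$ the latter equals $e^{-1}$, $\frac72e^{-3/2}-\frac12$ and $9e^{-2}-1$, respectively. For $\ell\ge5$ it is at most $\mathbb E\,2^{Y-\ell}=(\sqrt e/2)^\ell\le e^{5/2}/32$. All these numbers are below $0.381$.

The last term of (2) equals $\int_0^{1/2}u(y)\Pr[N_y<\ell]\,dy$, where $u(y)$ is the number of weights above $y$. Fix $y\le\frac12$, and write $u=u(y)$ and $j=\ell-u$. The $u$ colors surely appear, so the integrand is zero unless $j\ge1$. The other colors have total weight at least $j-\frac18+\frac u2$. Applying (1) to them with $b=2$ gives
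$$\Pr[N_y<\ell]\le2^{j-1}e^{-(j-1/8)}e^{-u/(4y)}\le e^{-7/8}e^{-u/(4y)}.$$
Since $ue^{-u/(4y)}\le4y/e$, the last term of (2) is at most $e^{-15/8}/2<0.077$.

Therefore $(\ell-1)\mathbb ET\ge\ell-0.125-0.762-0.077>\ell-1+0.03$. □

**Lemma 2** *If the vectors $p$ and $p'$ each have sum at most $5k$, then*
$$|P(p)-P(p')|\le\Big|\sum_c(p_c-p'_c)\Big|+5k\max_c|p_c-p'_c|.$$

**Proof** Consider a point $\tilde p$ on the segment from $p$ to $p'$. Let $N$ be the number of colors that appear under $\tilde p$, and let $N^{-c}$ count those other than $c$. The derivative of $P$ along the segment is $\sum_c(p'_c-p_c)\Pr[N^{-c}=k-1]$. Each probability in this sum is within $\tilde p_c$ of $\Pr[N=k-1]$, and $\sum_c\tilde p_c\le5k$. Integrating gives the claim. □

## 3 The online problem

We first show that every algorithm must exceed $h(B,k)$ by a constant when $k$ is large. We then give an algorithm that exceeds it by at most a constant.

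### 3.1 Lower bound

**Theorem 1** *For all $B\ge k\ge2$, every deterministic or randomized online algorithm for* CCBC *has competitive ratio at least $h(B,k)$. There is an absolute constant $k_0$ such that for all $B\ge k\ge k_0$ the ratio is at least $h(B,k)+\frac1{50}$.*

**Proof** Fix an algorithm with $\mathrm{OPT}\le R\cdot\mathbb E\mathcal A+O(1)$, and write $h=h(B,k)$. Our inputs depend on a large multiple $N$ of $k!$. A set of $nN$ items is said to have *mass* $n$. For an input $\sigma$, let
$$L_j(\sigma)=\lim_{N\to\infty}\frac RN\,\mathbb E[\text{number of bins with at least $j$ colors after }\sigma].$$
We need these bounded quantities for only finitely many $\sigma$, so we pass to a subsequence on which all limits exist.

If $\sigma$ has mass $n$, the following two facts hold.

(a) If $j<k$ and every color has mass at most $n/j$, then $L_j(\sigma)\ge n/j$.

(b) If every color has mass at most $n/k$, then $\sum_{j=1}^{k-1}\big(L_j(\sigma)-n/j\big)\le(R-h)n$.

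For (a), deal the items, color by color, cyclically into $\lfloor nN/j\rfloor$ bins. Each bin gets at least $j$ colors. If sufficiently many items of $k-j$ new colors follow, all these bins can be covered. The algorithm can cover only bins that had at least $j$ colors after $\sigma$.

For (b), the same dealing gives $\lfloor nN/k\rfloor$ disjoint sets of $k$ distinctly colored items. We fill $\lfloor nN/B\rfloor$ of them up to $B$ items using the remaining items, so $\mathrm{OPT}\ge\lfloor nN/B\rfloor$. A bin with $i$ colors holds at least $\min\{i,k-1\}$ items, and a covered bin holds at least $B-k+1$ more. Counting the items in the algorithm's bins gives
$$Rn\ge\sum_{j<k}L_j(\sigma)+(B-k+1)\frac nB,$$
which is (b).

Applying both facts to items of pairwise distinct colors gives $R\ge h$.

For the second statement, suppose that $R\le h+\frac1{50}$. From now on asymptotic notation refers to $k\to\infty$ and is uniform in $B$. The input has three phases.

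*First phase.* Let $s=\lfloor k/\ln k\rfloor$, and let $\sigma_1$ consist of $s$ colors of mass $1$. By (a), $e_j:=L_j(\sigma_1)-s/j\ge0$ for $j\le s$. Counting items gives
$$\sum_{j\le s}e_j\le s(R-H_s)=O(s\ln\ln k).$$
Let $Q$ be the set of powers of two in $[k^{1/4},k^{1/2}]$. For every $j$,
$$\sum_{q\in Q,\ q<j}(1-1/q)^{j-1}\le\sum_{i\ge0}e^{-2^i}<1.$$
Since $|Q|=\Theta(\ln k)$, some $q\in Q$ satisfies
$$\sum_{j=q+1}^se_j(1-1/q)^{j-1}=o(s).\tag{3}$$
Fix this $q$ and put $a=s/q$. Then $a\to\infty$.

*Second phase.* Let $\sigma_2$ be $\sigma_1$ followed by $k-1-s$ new colors of mass $a$ each. We show that $g:=L_{k-s}(\sigma_2)$ is at least $1.23a$ for large $k$.

Choose a set $\Lambda$ by taking each color of $\sigma_1$ independently with probability $1/q$. Continue $\sigma_2$ with mass $Ba$ of each of $s$ colors, namely the colors of $\sigma_1$ outside $\Lambda$ and $|\Lambda|$ new colors. Now exactly $k-1$ colors lie outside $\Lambda$, and each has mass at least $a$. Thus $\mathrm{OPT}\ge N\min\{|\Lambda|,a\}$. Since $|\Lambda|$ has mean $a$ and variance at most $a$, we get $\mathbb E\,\mathrm{OPT}\ge N(a-\sqrt a)$.

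A bin that the algorithm covers had at least $k-s$ colors after $\sigma_2$. It also received a color of $\Lambda$ during $\sigma_1$. The packing of $\sigma_2$ is independent of $\Lambda$, so a bin with $i$ colors after $\sigma_1$ meets $\Lambda$ with probability
$$1-(1-\tfrac1q)^i\le1-(1-\tfrac1q)^q+\sum_{j=q+1}^i\tfrac1q(1-\tfrac1q)^{j-1}.$$
Sum this over the bins with at least $k-s$ colors after $\sigma_2$, and average the competitive inequality over $\Lambda$. Using (3),
$$\begin{aligned}a-\sqrt a&\le\big(1-(1-\tfrac1q)^q\big)g+\frac1q\sum_{j=q+1}^sL_j(\sigma_1)(1-\tfrac1q)^{j-1}\\&\le\big(1-e^{-1}+o(1)\big)g+\Big(\int_1^\infty\frac{e^{-v}}v\,dv+o(1)\Big)a.\end{aligned}$$
The integral equals $0.2193\ldots$, and $0.78/(1-e^{-1})>1.233$. Hence $g\ge1.23a$ for large $k$.

*Third phase.* Let $\sigma_3$ be $\sigma_2$ followed by items of pairwise distinct new colors, up to total mass $ka$. Every color has mass at most $a$. So $L_j(\sigma_3)\ge ka/j$ for all $j<k$ by (a). Also $L_j(\sigma_3)\ge g$ for $j\le k-s$. By (b),
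$$R-h\ge\frac1k\sum_{j\le k-s}\Big(1.23-\frac kj\Big)^+=\int_{1/1.23}^1\Big(1.23-\frac1v\Big)dv-o(1).$$
The integral equals $0.23-\ln1.23>0.022$. For large $k$ this contradicts $R\le h+\frac1{50}$. □

### 3.2 Algorithm Spread&Round (SnR)

Let $\alpha=1$ for equal sizes and $\alpha=2$ for arbitrary sizes. Put
$$r=\ln k+6.9+2\alpha,\qquad\varepsilon=\frac1{240k}.$$

The algorithm has three layers. A fractional plan spreads each item over the half-line $(0,\infty)$, where an interval of length $r$ stands for one bin. A dispatcher then sends the item to a pool of bins or declares it a size item. Finally, a bin is selected. The plan never depends on the other two layers.

**The fractional plan.** Let $n_c$ be the current number of items of color $c$. For a position $x>0$ define
$$\varphi_c(x)=\begin{cases}1&\text{if }x\le4n_c,\\ n_c/x&\text{otherwise,}\end{cases}\qquad\qquad\Phi(x)=\sum_c\varphi_c(x).$$
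The position $x$ is *closed* if $\Phi(x)\ge4k$, and *open* otherwise. The function $\Phi$ is nonincreasing and left-continuous in $x$, and it never decreases over time. Thus the closed positions form an interval $(0,F]$, where $F\ge0$ never decreases.

The plan consists of functions $p_c(x)$, initially zero. Suppose that the $t$-th item of color $c$ arrives, and let $F$ have its value before this arrival.

- If $4t>F$, the item is *leading*. We set $p_c(x)=1$ on $(\max\{F,4t-4\},4t]$, and we add $1/x$ to $p_c(x)$ on $(4t,72kt]$.
- If $4t\le F$, the item is *trailing*. We add $1/x$ to $p_c(x)$ on $(F,900kF]$.

The *reach* of the item is $72kt$ in the first case and $900kF$ in the second. The item increases $\int p_c$ by at most
$$\max\{4+\ln(18k),\ \ln(900k)\}<\ln k+6.9=r-2\alpha.\tag{4}$$
By induction, $p_c\le\varphi_c\le1$. Only open positions are changed, and one item raises $\Phi(x)$ by at most $1$. Hence we always have
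$$\sum_cp_c(x)\le4k+1.\tag{5}$$

Let $o_c(x)$ be the number of items of color $c$ whose reach is less than $x$.

**Claim 1** *For every $x>0$ we have $\sum_co_c(x)\le x/16$.*

**Proof** Once $4k$ colors have at least $t$ items each, position $4t$ is closed. So at most $4k$ leading items are the $t$-th of their color. A leading item with reach less than $x$ has $t<x/(72k)$. There are therefore at most $x/18$ such items.

Put $x'=x/(900k)$. A trailing item with reach less than $x$ has $4t\le F<x'$. It arrives while $x'$ is open, and it raises $\Phi(x')$ by $1/x'$. So there are at most $4kx'+1=x/225+1$ such items. If one exists, then $x'>4$ and hence $x>7200$. The claim follows from $\frac1{18}+\frac1{225}+\frac1{7200}<\frac1{16}$. □

**Claim 2** *If $x$ is open, then $p_c(x)=1$ when $x\le4n_c$, and $p_c(x)=(n_c-o_c(x))/x$ otherwise. If $x$ is closed, then $\sum_cp_c(x)\ge4k-\frac1{16}$.*

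**Proof** Suppose that $x$ was open just before every arrival so far. If $x\le4n_c$, then item number $\lceil x/4\rceil$ of color $c$ was leading and set $p_c(x)=1$. Otherwise every item of color $c$ had $4t<x$ and $F<x$, so it added $1/x$ to $p_c(x)$ exactly when its reach was at least $x$. This proves the first statement.

The same formulas hold right after the arrival that closes $x$. At that moment Claim 1 gives $\sum_cp_c(x)\ge\Phi(x)-\frac1{16}\ge4k-\frac1{16}$. The values at $x$ do not change later. □

**The dispatcher.** Number the bins $1,2,\dots$. *Pool* $j$ consists of the bins $(j-1)^4+1,\dots,j^4$. Its size $M_j$ satisfies $j^3\le M_j\le4j^3$. It corresponds to the interval $I_j=(r(j-1)^4,rj^4]$. Let $\bar p_{c,j}$ be the average of $p_c$ over $I_j$, and let $\bar p_j=(\bar p_{c,j})_c$.

The $i$-th item, of color $c$ and size $s_i$, is given a *destination* $j\ge0$. Destination $0$ makes it a size item, and destination $j\ge1$ sends it to pool $j$.

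For $j\ge1$, let the item's *share* $z_j$ be $1/r$ times the increase that it causes in $\int_{I_j}p_c$. Let $z_0=1-\sum_{j\ge1}z_j$. Only finitely many shares are positive, and $z_0\ge2\alpha/r$ by (4). For $j\ge1$, the shares $z_j$ of all items of color $c$ add up to $M_j\bar p_{c,j}$.

Take orthonormal vectors $\mathbf e_0$, $\mathbf e_j$ and $\mathbf e_{c,j}$, and put $W_i=1+s_1+\dots+s_i$. For the current item define
$$v_0=s_iW_i^{-3/4}\mathbf e_0,\qquad v_j=j^{-5/2}(\mathbf e_j+\mathbf e_{c,j})\quad(j\ge1),\qquad\bar v=\sum_{j\ge0}z_jv_j.$$
The dispatcher keeps a vector $D$, initially zero. Among the destinations with $z_j>0$, it picks one that minimizes $\|D+v_j-\bar v\|$, and it adds $v_j-\bar v$ to $D$.

Let $a_{c,j}$ be the number of items of color $c$ sent to pool $j$, and let $W$ be the total size of the input.

**Claim 3** *For every pool $j$, the quantities $\max_c|a_{c,j}/M_j-\bar p_{c,j}|$ and $|\sum_c(a_{c,j}/M_j-\bar p_{c,j})|$ are $O(\sqrt{k/j})$. The size items have total size at least $2\alpha W/r-O(\sqrt k\,(1+W)^{3/4})$.*

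**Proof** We have $\sum_jz_j\|D+v_j-\bar v\|^2\le\|D\|^2+\sum_jz_j\|v_j\|^2$, and the chosen destination does at least as well as this average. Summing over the items and using (5), at all times
$$\|D\|^2\le\sum_is_iW_i^{-3/2}+\sum_{j\ge1}2j^{-5}(4k+1)M_j=O(k).$$
Here the first sum is at most $\int_1^\infty u^{-3/2}du=2$.

The coordinate of $D$ along $\mathbf e_{c,j}$ is $j^{-5/2}(a_{c,j}-M_j\bar p_{c,j})$. The coordinate along $\mathbf e_j$ is the sum of these over $c$. Since $M_j\ge j^3$, the first statement follows.

Let $d_i$ be the coordinate along $\mathbf e_0$ after item $i$. The total size of the size items differs from the sum of $s_iz_0$ over all items by $\sum_iW_i^{3/4}(d_i-d_{i-1})$. By summation by parts, this has absolute value at most $2(1+W)^{3/4}\max_i|d_i|$. □

**Selecting a bin.** Size items are put into bin $1$ until their total size there is at least $1$, then into bin $2$, and so on. Within each pool we disregard the size items and use the following rule, which imitates independent colors. Its proof is in the Appendix.

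**Claim 4** *For $0<\eta<1$ and every integer $M\ge1/\eta$, there is a deterministic online rule for packing $M$ bins with the following guarantee. Suppose it receives at most $5kM$ items, of which $a_c\le M$ have color $c$. Then the number of bins with at least $k$ colors is at least*
$$M\cdot P\big((a_c/M)_c\big)-15k\eta M-O\big(k\eta^{-2}\ln(kM)\big).$$

We take $\eta=\varepsilon/(30k)$. An item that would violate one of the two limits of Claim 4 is put into any bin of its pool and is hidden from the rule. Pools with fewer than $1/\eta$ bins are packed arbitrarily.

**Claim 5** *There is $j_0=k^{O(1)}$ such that every pool $j\ge j_0$ has at least $M_j(P(\bar p_j)-\varepsilon)$ bins with at least $k$ colors.*

**Proof** Let $\theta=O(\sqrt{k/j})$ be the bound of Claim 3, and take $j$ large enough that $\theta\le1$ and $M_j\ge1/\eta$. By (5), the pool receives at most $(4k+2)M_j\le5kM_j$ items. So the rule sees $\min\{a_{c,j},M_j\}$ items of color $c$.

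This truncation changes at most $5k$ of the numbers $a_{c,j}/M_j$. Each moves by at most $\theta$, towards $\bar p_{c,j}$. By Lemma 2 and Claim 4, the fraction of bins with at least $k$ colors is at least
$$P(\bar p_j)-(10k+1)\theta-\frac\varepsilon2-O\Big(\frac{k\ln(kM_j)}{\eta^2M_j}\Big).$$
The three error terms add up to at most $\varepsilon$ once $j$ exceeds a suitable polynomial in $k$. □

**Counting the covered bins.** Consider the end of the input, and let $m=\mathrm{OPT}\ge1$. Let $J\ge0$ be the largest integer with $rJ^4\le2m$. We count only the first $J^4$ bins.

**Claim 6** *At least $(1-3\varepsilon)m/r-k^{O(1)}$ of the first $J^4$ bins have at least $k$ colors.*

**Proof** Call a color *heavy* if $n_c\ge m/2$, and *light* otherwise. Let $\ell$ be $k$ minus the number of heavy colors. If $\ell\le0$, let $G$ be the constant function $1$.

Suppose that $\ell\ge1$. An optimal solution shows that $\sum_c\min\{n_c,m\}\ge km$, so the light colors have at least $\ell m$ items. By Claim 1,
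$$\sum_{c\text{ light}}\big(n_c-o_c(2m)\big)\ge\big(\ell-\tfrac18\big)m.$$
For the light colors, choose weights $0\le w_c\le(n_c-o_c(2m))/m$ with sum $\ell-\frac18$. They are at most $\frac12$. Let $G$ be the function of Lemma 1 for the positive weights.

In both cases $G$ is nonincreasing with values in $[0,1]$, and
$$\int_0^2G\ge1+\frac{0.03}{k-1}\ge1+2\delta,\qquad\text{where }\delta=\frac{5^{-k}}3.\tag{6}$$

Let $j\le J$ and put $G_j=G(rj^4/m)$. If all of $I_j$ is open, Claim 2 gives $\bar p_{c,j}=1$ for heavy colors and $\bar p_{c,j}\ge\min\{1,mw_c/(rj^4)\}$ for the weighted light colors. Thus $P(\bar p_j)\ge G_j$.

If all of $I_j$ is closed, Claim 2 gives $\sum_c\bar p_{c,j}\ge4k-\frac1{16}$. Then (1) with $b=4$ yields
$$1-P(\bar p_j)\le\frac{e^{3/64}}4\,(4e^{-3})^k\le\delta.$$
At most one interval $I_j$ contains positions of both kinds. So $P(\bar p_j)\ge G_j-\delta$ for all $j\le J$ with at most one exception.

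Put $G_0=1$. Since $G$ is nonincreasing and $M_j$ is increasing,
$$\frac mr\int_0^2G\le\sum_{j\le J}M_jG_{j-1}+M_{J+1}\le\sum_{j\le J}M_jG_j+2M_{J+1}.$$
We now apply Claim 5, discarding the exceptional pool and the pools below $j_0$. By (6) and $J^4\le2m/r$, the number of bins in question is at least
$$\frac mr\Big(\int_0^2G-2\delta-2\varepsilon\Big)-3M_{J+1}-j_0^4\ \ge\ (1-2\varepsilon)\frac mr-O(m^{3/4})-k^{O(1)}.$$
Finally, $O(m^{3/4})\le\varepsilon m/r+k^{O(1)}$. □

It remains to account for sizes. The size items in any one bin have total size at most $\alpha$. By Claim 3 and $W\ge m$, they fill a prefix of the bins to size at least $1$, and this prefix has length at least
$$\frac{2W}r-O\big(\sqrt k\,(1+W)^{3/4}\big)\ \ge\ (2-\varepsilon)\frac Wr-k^{O(1)}\ \ge\ J^4-\frac{\varepsilon m}r-k^{O(1)}.$$
Together with Claim 6, this gives $\mathrm{SnR}\ge(1-4\varepsilon)m/r-k^{O(1)}$.

Since $r+0.1\le\ln k+11\le6k$, we have $4\varepsilon(r+0.1)\le0.1$. Therefore
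$$\frac r{1-4\varepsilon}\le r+0.1=\ln k+7+2\alpha.$$
This proves the main theorem.

**Theorem 2** *For all $B\ge k\ge2$, the deterministic online algorithm* SnR *satisfies*
$$\mathrm{OPT}\le(\ln k+9)\cdot\mathrm{SnR}+k^{O(1)}$$
*on every instance of* CCBC. *For items of arbitrary sizes it satisfies*
$$\mathrm{OPT}\le(\ln k+11)\cdot\mathrm{SnR}+k^{O(1)}.$$
*The additive terms depend only on $k$.*

The complete algorithm handles each arriving item as follows.

**Algorithm SnR**

1. Classify the item as leading or trailing, and update the plan $p_c$ of its color. Then update $n_c$ and $F$.
2. Compute the shares $z_j$. Choose a destination $j$ with $z_j>0$ that minimizes $\|D+v_j-\bar v\|$, and update $D$.
3. If $j=0$, pack the item into the first bin whose size items have total size less than $1$.
4. If $j\ge1$, pack it into pool $j$ by the rule of Claim 4, subject to the exceptions stated after that claim.

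## 4 Concluding remarks

For equal sizes, large $k$ and every $B\ge k$, the optimal competitive ratio exceeds $h(B,k)$ by an amount between $\frac1{50}$ and $9$. We did not optimize either constant, and the exact excess remains open.

The algorithm of [6] is much faster than SnR, and its additive term is only $O(k)$. The rule of Claim 4 enumerates a family whose size is polynomial in the number of items only when $k$ is fixed. It would be interesting to attain $\ln k+O(1)$ deterministically in time polynomial in $k$ as well.

## A Proof of Claim 4

Name the colors $1,2,\dots$ in order of first appearance, and let $a_c$ denote the current counts. A *forecast* $f$ consists of

- a set $S\subseteq\{1,\dots,5kM\}$ of at most $5k/\eta$ colors,
- an integer $b_c\in\{1,\dots,M\}$ for each $c\in S$, and
- an integer $b\in\{0,\dots,5kM\}$.

The number $\Gamma$ of forecasts satisfies $\ln\Gamma=O(k\eta^{-1}\ln(kM))$. A forecast is *alive* if $a_c\le b_c$ for $c\in S$, $a_c\le\eta M$ for $c\notin S$, and $\sum_{c\notin S}a_c\le b$. A dead forecast stays dead.

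For a live forecast $f$, consider the following random completion of the current packing. For each $c\in S$, add $b_c-a_c$ items of color $c$ one by one, each to a uniformly random bin that lacks $c$. Also add $b-\sum_{c\notin S}a_c$ items, each with a fresh color of its own, to uniformly random bins.

Let $Z_f$ be the expected number of bins with at least $k$ colors after this completion, and let $Z_f^0$ be its initial value. The rule puts an arriving item of color $c$ into a bin that lacks $c$, chosen to minimize the new value of
$$\Psi=\sum_{f\text{ alive}}\exp\big(\eta(Z_f^0-Z_f)\big).$$

To bound the growth of $\Psi$, suppose instead that the bin $i$ is uniform among those lacking $c$. Fix a forecast $f$ that is alive after this arrival. The probability that a given bin reaches $k$ colors in the completion depends only on its own color set and on the counts. So the new value of $Z_f$ has the form $C+\Delta_i$, where $C$ does not depend on $i$ and $0\le\Delta_i\le1$.

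If $c\in S$, the random placement is a step of the completion. The expected new value therefore equals $Z_f$.

If $c\notin S$, the completion never adds color $c$. Adding $c$ to a bin that lacks it then has the same effect as adding a fresh color. Define $\Delta_i$ for all $M$ bins as the gain from a fresh color. The old value $Z_f$ is the average of $C+\Delta_i$ over all bins. At most $\eta M$ bins contain $c$, so the average over the others is at least $Z_f-\eta$.

Hoeffding's lemma states that $\mathbb Ee^{-\eta(Y-\mathbb EY)}\le e^{\eta^2/8}$ whenever $Y$ lies in an interval of length $1$. Thus each surviving term of $\Psi$ grows in expectation by a factor of at most $e^{\eta^2+\eta^2/8}\le e^{2\eta^2}$. The minimizing bin does at least as well as a random one. Initially $\Psi=\Gamma$, so after at most $5kM$ items every live forecast satisfies
$$Z_f\ge Z_f^0-10k\eta M-\eta^{-1}\ln\Gamma.\tag{7}$$

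At the end of the input, take the forecast with $S=\{c:a_c>\eta M\}$, $b_c=a_c$ for $c\in S$, and $b=\sum_{c\notin S}a_c$. It is alive and its completion adds nothing. So $Z_f$ is the actual number of bins with at least $k$ colors.

Moreover, $Z_f^0=M\cdot P(p')$, where $p'$ has the entry $a_c/M$ for each $c\in S$ and $b$ further entries equal to $1/M$. After padding with zeros, $p'$ and $(a_c/M)_c$ have the same sum, which is at most $5k$, and they differ by at most $\eta$ in each coordinate. Lemma 2 gives $P(p')\ge P((a_c/M)_c)-5k\eta$. Substituting this into (7) proves the claim. □
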